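# What adaptive tubal rank revealing computes when there is no singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The r-TuRank algorithm of Liu and Gu estimates the singular value tubes and the tubal rank of a third-order tensor by randomized block deflation, with $q$ power steps per block. We determine what it computes when the Fourier-domain singular values decay slowly and $q$ is fixed. For every limiting spectrum, the singular values of the residual follow the unique solution of a deterministic nonlocal equation. For every $q\ge1$ this equation has a travelling wave, which we construct by a conformal map. For $q=1$ we prove that the geometric spectrum converges to the wave. The estimated singular values are then asymptotically too large by the factor $\sqrt{c_1}=1.0824\ldots$, where $c_1$ has an explicit formula. The same constant gives the excess tubal rank and the Frobenius error. At equal rank and with equally many matrix–vector products, this error is strictly smaller than that of randomized subspace iteration.

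## 1 Introduction

Low-rank approximation is a basic tool for compressing images, videos and other multiway data. For third-order tensors, the t-SVD of Kilmer and Martin [11] reduces the problem to one matrix SVD for each frontal slice in the Fourier domain. Zhang et al. [21] replaced these SVDs by the randomized SVD [9], which needs a target rank in advance.

Blocked methods [14, 15, 20] remove this requirement. They sample the current residual, apply a few power steps, and project out the resulting block. Liu and Gu [13] use this scheme in their algorithm r-TuRank, which stops when an estimated singular value falls below a threshold $\tau$.

The bounds in [13] are informative when the singular values have gaps. One of the test problems there, Tensor II, has none: the ratio of neighbouring Fourier-domain singular values rises to $0.98$. On this tensor the relative errors of the estimated singular value tubes settle between $10^{-2}$ and $10^{-1}$. They neither vanish nor accumulate. Yet the approximation error is comparable to that of the truncated t-SVD with the same threshold. This suggests a question.

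> *If the singular values decay slowly and geometrically, does deflation reach a steady state, and what do its estimates converge to?*

Earlier analyses do not answer it. For $q=0$, the blocked method is equivalent to a single sketch [15], for which precise formulas and sharp bounds are known [6, 7]. The equivalence fails for $q\ge1$, because each block is powered with a different random residual. The results of [8, 19] concern subspace iteration without deflation. The analyses of deflation in [1, 12, 14] give upper bounds, and they need gaps or a growing number of iterations. We know of no exact asymptotic result for deflation with fixed $q\ge1$.

This paper makes three contributions.

- For every $q\ge1$ and every limiting spectrum, we identify the limits of the residual spectrum and of the estimated singular values (Theorem 3.2). These limits do not depend on the singular vectors. They are the same for all block sizes that are small compared with the decay length of the spectrum.

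- We construct a travelling wave of the limit equation for every $q\ge1$ (Theorem 4.1). For $q=1$ we prove that the geometric spectrum converges to it (Theorem 4.2). The first moment of this wave is
$$
c_1=9s_*e^{-1/2-3s_*^2}=1.1716\ldots,\qquad \arcsin s_*+s_*\sqrt{1-s_*^2}=\frac{\pi}{6}. \tag{1.1}
$$
Here $s_*=0.26493\ldots$, and the lines $x=\pm s_*$ cut the unit disk into three parts of equal area.

- We apply this to r-TuRank with $q=1$ and singular values $e^{-j/(2n)}$, letting first $n\to\infty$ and then $j/n\to\infty$ (Theorem 4.3). The tubes are overestimated by $8.24\%$, and the tubal rank by $n\log c_1\approx0.158\,n$. The Frobenius error agrees with that of the truncated t-SVD at the same *threshold*. At the same *rank*, the squared error is $c_1$ times the optimum, whereas subspace iteration gives the factor $2\pi/(3\sqrt3)=1.2092\ldots$.

For $q\ge2$ we obtain the corresponding constants for one asymptotically geometric spectrum, the wave itself. We do not prove convergence from the exactly geometric spectrum in that case.

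Several ideas come from elsewhere. Our equation is a weighted version of the one governing free compression and repeated differentiation of polynomials [17, 18], written through the Markov–Krein correspondence [10]. Comparison principles for eigenvalue counting functions appear in [4], and our uniqueness proof follows Crandall and Tartar [5]. The weight introduced by the power steps destroys monotonicity. We recover it by viewing the equation as a monotone system with negative feedback, in the spirit of [2].

Throughout, $q\ge1$ is a fixed integer and $r=2q+1$. We write $\sigma_j(R)$ for the $j$-th largest singular value of $R$, and ${\sf orth}(Y)$ for an orthonormal basis of the range of $Y$. The open upper half-plane is $\mathbb C^+$, and $x_+=\max(x,0)$. Gaussian matrices have independent real $N(0,1)$ entries, and arithmetic is exact.

## 2 Preliminaries

### 2.1 Basic definitions

Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$. Denote by $\widehat{\mathcal A}^{(i)}$ the frontal slices of its discrete Fourier transform along the third mode, and put $\widehat\sigma^{(i)}_j=\sigma_j(\widehat{\mathcal A}^{(i)})$. The singular value tube $\mathbf s_j$ is the inverse transform of $(\widehat\sigma_j^{(i)})_i$, and $\|\mathcal A\|_F^2=n_3^{-1}\sum_i\|\widehat{\mathcal A}^{(i)}\|_F^2$. Deleting all $\widehat\sigma_j^{(i)}<\tau$ gives the truncated t-SVD $\mathcal A^\tau$. Its tubal rank $\nu_\tau$ is the largest rank of its Fourier slices.

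**Definition 2.1** (profile). A *profile* is a nonzero, nonincreasing, right-continuous function $N:(0,\infty)\to[0,\infty)$ with $m_1(N)+m_{r-1}(N)<\infty$, where
$$
m_k(N)=k\int_0^\infty x^{k-1}N(x)\,dx=\int x^k\rho_N(dx),\qquad \rho_N=-dN .
$$
The profile of a matrix $R$ at scale $n$ is $N(x)=n^{-1}\#\{j:\sigma_j(R)^2>x\}$. It satisfies $m_k(N)=n^{-1}\operatorname{tr}(R^HR)^k$.

For example, if $\sigma_j=e^{-j/(2n)}$ for $j\le d$ and $d/n\to\infty$, then the profile converges in $L^1$ to the *geometric profile*
$$
V(x)=(\log(1/x))_+,\qquad m_k(V)=1/k .
$$

We use the following classical facts [3]. Let $f$ be analytic on $\mathbb C^+$ with $\operatorname{Im}f<0$. Then $f(x+i0)$ exists and is finite and nonzero for almost every $x$. Call $\xi(x)=-\pi^{-1}\arg f(x+i0)\in[0,1]$ the *phase* of $f$. The function $-\pi^{-1}\arg f$ is the Poisson integral of $\xi$, and
$$
f(z)=C\exp\int_{\mathbb R}\Big(\frac1{z-x}+\frac{x}{1+x^2}\Big)\xi(x)\,dx,\qquad C>0. \tag{2.1}
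$$
In particular, the phase determines $f$ up to a positive factor.

For a profile $N$ define
$$
\Phi_N(z)=\int\frac{x^r\rho_N(dx)}{z-x}=\int_0^\infty N(x)\,\partial_x\Big(\frac{x^r}{z-x}\Big)dx .
$$
For real $\varepsilon$, let $\xi_N^\varepsilon$ be the phase of $\Phi_N+\varepsilon$, and put $\xi_N=\xi^0_N$. The phase is nonincreasing in $\varepsilon$. Replacing $N$ by $N(\cdot/a)$ multiplies $m_k$ by $a^k$ and replaces $\Phi_N(z)$ by $a^{r-1}\Phi_N(z/a)$.

**Lemma 2.1.** *(a) If $N$ vanishes beyond $\Lambda$, then*
$$
\Phi_N(z)=\frac{m_r}{z}\exp\int_0^\Lambda\frac{\xi_N(x)}{z-x}\,dx, \tag{2.2}
$$
$$
\int_0^\Lambda\xi_N\,dx=\frac{m_{r+1}}{m_r},\qquad
\int_0^\infty\frac{1-\xi_N}{x^2}\,dx=\frac{m_{r-2}}{m_{r-1}},\qquad
\int_0^\Lambda|\xi_N^\varepsilon-\xi_N|\,dx\le\frac{4\Lambda^2|\varepsilon|}{m_r}. \tag{2.3}
$$
*(b) Let profiles $N^k$, all bounded by one profile, converge a.e. to a profile $N$, and let $\varepsilon_k\to\varepsilon$. Then $\xi_{N^k}^{\varepsilon_k}\to\xi_N^\varepsilon$ in the weak-star topology of $L^\infty$.*

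*Proof.* (a) The phase is $1$ on $(-\infty,0)$ and $0$ on $(\Lambda,\infty)$, and $z\Phi_N(z)\to m_r$ at infinity. This gives (2.2). Expanding (2.2) at infinity gives the first identity in (2.3). For $y>0$, it also gives
$$
-\frac{d}{dy}\log\int\frac{x^r\rho_N(dx)}{x+y}=\int_0^\infty\frac{1-\xi_N(x)}{(x+y)^2}\,dx .
$$
Letting $y\downarrow0$ proves the second identity.

For the inequality, note that $\xi_N^\varepsilon-\xi_N$ has one sign. Its Poisson integral at $i\Lambda$ has modulus at most $|\varepsilon|/(\pi|\operatorname{Im}\Phi_N(i\Lambda)|)\le2\Lambda|\varepsilon|/(\pi m_r)$. The Poisson kernel at this point is at least $1/(2\pi\Lambda)$ on $[0,\Lambda]$.

(b) Dominated convergence gives $\Phi_{N^k}+\varepsilon_k\to\Phi_N+\varepsilon$ on $\mathbb C^+$. Hence the Poisson integrals of the uniformly bounded phases converge. ∎

We also use the Hanson–Wright inequality [16]. For a Gaussian vector $g$ and a real matrix $B$,
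$$
\mathbb P\big(|g^TBg-\operatorname{tr}B|>v\big)\le2\exp\big(-c\min\{v^2/\|B\|_F^2,\ v/\|B\|_2\}\big). \tag{2.4}
$$

### 2.2 Review of r-TuRank

In exact arithmetic, Algorithm 3.1 of [13] treats each Fourier slice as follows. Conjugate slices receive conjugate results.

**Algorithm 2.1** (one slice of r-TuRank, with block size $b$). Set $R=\widehat{\mathcal A}^{(i)}$ and repeat:

1. Draw a new $n_2\times b$ Gaussian matrix $G$ and compute $Q={\sf orth}((RR^H)^qRG)$.
2. Record the singular values of $Q^HR$ as the next $b$ estimates $\widetilde\sigma_j^{(i)}$.
3. If one of them is below $\tau$, keep only the Ritz vectors of this block whose estimates are at least $\tau$, and stop.
4. Otherwise keep $Q$ and set $R:=(I-QQ^H)R$.

The output $\widetilde{\mathcal A}_\nu$ projects each slice onto its kept vectors, and $\nu$ is the largest number of vectors kept in a slice. The estimated tube $\widetilde{\mathbf s}_j$ is the inverse transform of $(\widetilde\sigma_j^{(i)})_i$. Statements that do not involve $\tau$ refer to the iteration with step 3 omitted.

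### 2.3 The randomized SVD without deflation

The following standard leave-one-out computation (compare [6]) will serve as a benchmark.

**Proposition 2.1.** *Let $A$ be a real matrix with singular values $e^{-j/(2n)}$, $j\le d$, where $d/n\to\infty$. Fix $t>0$, let $G$ be Gaussian with $\ell=\lfloor tn\rfloor$ columns, and let $Q={\sf orth}((AA^T)^qAG)$. Then, in probability,*
$$
\frac{\|(I-QQ^T)A\|_F^2}{\sum_{j>\ell}\sigma_j(A)^2}\longrightarrow e^t\int_0^1\frac{dx}{1+(e^{rt}-1)x^r}.
$$
*As $t\to\infty$, the right side tends to $(\pi/r)/\sin(\pi/r)$.*

*Proof.* We may take $A$ diagonal. Let $\lambda_j=e^{-j/n}$ and let $g_j^T$ be the rows of $G$. Put $K=\sum_j\lambda_j^rg_jg_j^T$ and $K_j=K-\lambda_j^rg_jg_j^T$. The diagonal entries of $P=QQ^T$ are
$$
P_{jj}=\frac{\lambda_j^r\kappa_j}{1+\lambda_j^r\kappa_j},\qquad \kappa_j=g_j^TK_j^{-1}g_j .
$$
Each $K_j$ contains at least $2\ell$ of the first $2\ell+1$ terms. So, with probability tending to one, $K_j\succeq cnI$ for all $j$, where $c=c(t,r)>0$. On this event $\kappa=\operatorname{tr}K^{-1}$ is bounded and $|\operatorname{tr}K_j^{-1}-\kappa|\le1/(cn)$.

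For fixed $L$, (2.4) gives $\max_{j\le Ln}|\kappa_j-\kappa|\to0$ in probability. Moreover $\sum_{j>Ln}P_{jj}\le(cn)^{-1}\sum_{j>Ln}\lambda_j^r\|g_j\|^2$, and the right side has mean $O(ne^{-rL})$. Since $L$ is arbitrary, the identity $\sum_jP_{jj}=\ell$ yields $r^{-1}\log(1+\kappa)\to t$.

The squared error is $\sum_j\lambda_j(1-P_{jj})$, so the first claim follows from a Riemann sum. The second follows by rescaling $x$, since $\int_0^\infty(1+x^r)^{-1}dx=(\pi/r)/\sin(\pi/r)$. ∎

## 3 The limit equation of randomized deflation

Let $N_0$ be a profile that vanishes beyond $\Lambda$, and let $0<T<N_0(0+)$. A *solution* on $[0,T]$ is a path of profiles with
$$
N_t(x)=N_0(x)-\int_0^t\xi_{N_s}(x)\,ds\qquad\text{for a.e. }x>0. \tag{3.1}
$$
A solution is nonincreasing and 1-Lipschitz in $t$, and $(N_0-t)_+\le N_t\le N_0$. Dilations in $x$ map solutions to solutions. By (2.2) and the injectivity of the Stieltjes transform, (3.1) is equivalent to
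$$
\int_0^\infty\frac{N_t(x)-N_0(x)}{x+y}\,dx=\int_0^t\log\frac{-y\,\Phi_{N_s}(-y)}{m_r(N_s)}\,ds,\qquad y>0. \tag{3.2}
$$

### 3.1 Comparison and uniqueness

Put $\gamma=r^2/(4(r-1))$. Completing the square gives the identity on which our comparison arguments rest:
$$
\Phi_N(z)+\gamma\,m_{r-1}(N)=\int_0^\infty N(y)\,y^{r-2}\Big(\frac{y}{z-y}+\frac r2\Big)^2dy. \tag{3.3}
$$
For real $\mu$, write $\Xi[N;\mu]=\xi_N^{\varepsilon}$ with $\varepsilon=\gamma(m_{r-1}(N)-\mu)$.

**Lemma 3.1.** *If $N\le M$ are profiles, then $\Xi[M;\mu]\le\Xi[N;\mu]$ a.e. on the set $\{N=M\}$.*

*Proof.* Let $\Delta=M-N\ge0$, and let $D(z)$ be the right side of (3.3) with $\Delta$ in place of $N$. At almost every zero $x$ of $\Delta$, the derivative $\Delta'(x)$ exists and hence vanishes. At almost every such point $D(x+i0)$ exists, and by Fatou's theorem its imaginary part is $\pi x^r\Delta'(x)=0$.

Since $\operatorname{Re}(w^2)\ge-(\operatorname{Im}w)^2$,
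$$
\operatorname{Re}D(x+i\eta)\ge-\int_0^\infty\frac{\Delta(y)\,y^r\eta^2}{((x-y)^2+\eta^2)^2}\,dy .
$$
The right side tends to $0$ as $\eta\downarrow0$, because $\Delta(y)=o(|y-x|)$. Thus $D(x+i0)\ge0$. Adding a nonnegative number to a point of the closed lower half-plane cannot increase its phase. ∎

Let $\mu(t)$ be continuous. Consider a path of profiles that is 1-Lipschitz in $t$ at each $x$ and is bounded by a profile on each bounded time interval. We call it a *$\mu$-subsolution* if
$$
N_t-N_s\le-\int_s^t\Xi[N_v;\mu(v)]\,dv\quad\text{a.e. on }(0,\infty),\qquad s<t, \tag{3.4}
$$
and a *$\mu$-supersolution* if the reverse inequality holds. A solution is a $\mu$-subsolution when $\mu(t)\le m_{r-1}(N_t)$, and a $\mu$-supersolution when $\mu(t)\ge m_{r-1}(N_t)$. Below, envelopes and limits of profiles are replaced by their right-continuous versions.

**Lemma 3.2.** *Consider paths that lie between two fixed profiles on a bounded time interval.*

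*(a) If $\mu_k$-subsolutions converge a.e. for each $t$, and $\mu_k\to\mu$ pointwise, then the limit is a $\mu$-subsolution. The same holds for supersolutions.*

*(b) The supremum of a family of $\mu$-subsolutions is a $\mu$-subsolution. The infimum of a family of $\mu$-supersolutions is a $\mu$-supersolution.*

*Proof.* (a) Integrate (3.4) against a nonnegative test function and apply Lemma 2.1(b).

(b) Suppose first that the family is finite. At almost every $(t,x)$, the time derivative of the maximum equals that of any member attaining it. Lemma 3.1 then gives (3.4) for the maximum. Part (a) extends this to countable families.

In general, choose a countable subfamily with the same supremum at all rational $(t,x)$. By monotonicity in $x$ and the Lipschitz bound in $t$, the two suprema agree a.e. for every $t$. Infima are treated in the same way. ∎

**Theorem 3.1.** *Equation (3.1) has at most one solution on $[0,T]$.*

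*Proof.* Let $\overline N_t$ and $\underline N_t$ be the maximum and minimum of two solutions. Put
$$
d(t)=\int_0^\Lambda(\overline N_t-\underline N_t)\,dx,\qquad
\varepsilon(t)=\gamma\big(m_{r-1}(\overline N_t)-m_{r-1}(\underline N_t)\big).
$$
Apply Lemma 3.2(b) with $\mu=m_{r-1}(\underline N_t)$ for the maximum, and with $\mu=m_{r-1}(\overline N_t)$ for the minimum. This gives
$$
d(t)\le\int_0^t\!\int_0^\Lambda\Big(\xi^{-\varepsilon(s)}_{\underline N_s}-\xi^{\varepsilon(s)}_{\overline N_s}\Big)dx\,ds .
$$
The $k$-th moments of the two envelopes differ by at most $k\Lambda^{k-1}d(s)$, and their $r$-th moments are at least $m_r((N_0-T)_+)>0$. By the first and third relations in (2.3), the inner integral is at most $Cd(s)$. Gronwall's inequality gives $d=0$. ∎

### 3.2 Convergence of the algorithm

We consider tensors indexed by a scale $n\to\infty$. Their dimensions and the block size may depend on $n$.

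**Assumption (H).** All Fourier-domain singular values are at most $\sqrt\Lambda$. The profiles of the slices at scale $n$ converge to $N_0$ in $L^1$, uniformly in $i$. Finally, $b+\log n_3=o(n)$.

Let $N_t^{n,i}$ be the profile of the residual of slice $i$ after $\lfloor tn/b\rfloor$ blocks.

**Theorem 3.2.** *Equation (3.1) has exactly one solution on $[0,T]$. Under (H), in probability,*
$$
\max_i\sup_{t\le T}\|N_t^{n,i}-N_t\|_{L^1}\to0,\qquad
\max_i\max_{j\le Tn}\left|\big(\widetilde\sigma_j^{(i)}\big)^2-\frac{m_{r+1}(N_{j/n})}{m_r(N_{j/n})}\right|\to0 .
$$
*In particular, $n^{-1}$ times the squared Frobenius norm of each residual converges to $m_1(N_t)$.*

*Proof.* Assume (H). Consider one block, let $H=R^HR$, and let $N$ be the profile of $R$. The update $H'=H-R^HQQ^HR$ subtracts a positive semidefinite matrix of rank at most $b$. By interlacing, the profile decreases pointwise by at most $b/n$. Hence
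$$
(N_0^{n,i}-t)_+\le N_t^{n,i}\le N_0^{n,i}.
$$
For large $n$ and $t\le T$ it follows that $\operatorname{tr}H\le Cn$, $\operatorname{tr}H^r\ge cn$ and $\operatorname{rank}R\ge b$. So $Y=RH^qG$ has full column rank almost surely. Taking $Q=Y(Y^HY)^{-1/2}$, we have, for any function $f$,
$$
Q^Hf(RR^H)Q=S^{-1/2}\,G^TH^rf(H)G\,S^{-1/2},\qquad S=G^TH^rG. \tag{3.5}
$$

Fix a bounded function $f$ on $[0,\Lambda]$ and condition on the earlier blocks. The matrix $B=H^rf(H)$ has $\|B\|_2=O(1)$ and $\|B\|_F^2=O(n)$. For real unit vectors $v,w$, apply (2.4) to the real and imaginary parts of $v^TG^TBGw$. A union bound over two $1/4$-nets of the sphere in $\mathbb R^b$ gives
$$
\mathbb P\big(\|G^TBG-(\operatorname{tr}B)I\|_2>\eta n\big)\le4\cdot81^b\,e^{-c_\eta n}.
$$
By (H), the sum of these probabilities over all blocks and slices tends to zero. Thus, uniformly and in probability,
$$
\Big\|Q^Hf(RR^H)Q-\frac{\operatorname{tr}H^rf(H)}{\operatorname{tr}H^r}\,I\Big\|_2\to0. \tag{3.6}
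$$

For $y>0$ we have $n^{-1}\log\det(I+H/y)=\int_0^\infty N(x)(x+y)^{-1}dx$ and
$$
\frac{\det(I+H'/y)}{\det(I+H/y)}=\det\big(Q^Hy(yI+RR^H)^{-1}Q\big).
$$
Apply (3.6) with $f(x)=y/(x+y)$. One block then changes $\int_0^\infty N(x)(x+y)^{-1}dx$ by
$$
\frac bn\Big(\log\frac{-y\,\Phi_N(-y)}{m_r(N)}+o(1)\Big).
$$
Summing over blocks, $N_t^{n,i}$ satisfies (3.2) up to an error that tends to zero in probability, uniformly in $i$ and $t\le T$.

Every subsequence has a further subsequence along which these errors vanish almost surely for all rational $y$. Fix such an outcome and any sequence of slices $i_n$. The functions $N_t^{n,i_n}$ are monotone in $x$ and uniformly integrable. Between times $s$ and $t$ they change by at most $|t-s|+b/n$. By Helly's theorem and a diagonal argument, a subsequence converges in $L^1$, uniformly in $t$.

The limit satisfies (3.2), so it is the unique solution of Theorem 3.1. This proves the first convergence. The second follows from (3.6) with $f(x)=x$. Finally, (H) can be realized for any $N_0$ by diagonal matrices with $b=n_3=1$, so a solution always exists. ∎

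## 4 Geometrically decaying singular values

### 4.1 Travelling waves

Exact deflation sends $V$ to $(V-t)_+=V(e^t\,\cdot)$. We look for a profile that randomized deflation moves in the same way.

**Theorem 4.1.** *For every $q\ge1$ there is a profile $W=W_q$ of bounded support such that $W(e^tx)$ solves (3.1), $W\ge V$, and $W(x)+\log x\to0$ as $x\downarrow0$. It satisfies*
$$
c_q:=m_1(W)=\frac{m_{r+1}(W)}{m_r(W)}>1 .
$$
*For $q=1$, the constant $c_1$ is given by (1.1), and*
$$
\frac12<m_2(W)<\frac54,\qquad \int_0^\infty\frac{W-V}{x^2}\,dx<\frac12. \tag{4.1}
$$

*Proof.* **Construction.** Consider the domain
$$
\Omega=\{a+iy:0<y<r\pi\}\setminus\{a+iy:0<y<\pi,\ e^a\sin y\ge y\}.
$$
Its lower boundary is the half-line $(-\infty,0]$ followed by the curve $\Gamma=\{\log(y/\sin y)+iy:0<y<\pi\}$. On the lower boundary,
$$
\operatorname{Im}e^\omega=\operatorname{Im}\omega. \tag{4.2}
$$
The image of $\Omega$ under $e^{\omega/r}$ is a Jordan domain on the sphere. By the theorems of Riemann and Carathéodory, there is a conformal map $\omega:\mathbb C^+\to\Omega$, continuous up to the boundary, that sends $0,1,\infty$ to the left end, the point $0$, and the right end. It maps the negative axis to the upper boundary and $(1,\infty)$ to $\Gamma$.

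Put $\xi(x)=\pi^{-1}\operatorname{Im}\omega(1/x)$ for $x>0$. This function decreases from $1$ to $0$ on $(0,1]$ and vanishes beyond $1$. Define
$$
W(x)=\int_x^\infty\frac{\xi(y)}{y}\,dy,\qquad \psi(u)=\int_0^1\frac{u\,\xi(x)}{1-ux}\,dx .
$$
On $\mathbb C^+$, the functions $\psi(u)$ and $\omega(u)-r\log u$ have bounded imaginary parts with the same boundary values. Hence, for some $C>0$,
$$
\omega(u)=r\log u+\psi(u)+\log C. \tag{4.3}
$$

The function $f(z)=z^{-1}e^{\psi(1/z)}$ has the form (2.1), is analytic off $[0,1]$, and behaves like $1/z$ at infinity. It is therefore the Cauchy transform of a probability measure $w$ on $[0,1]$. By (4.2) and (4.3), for $x>0$,
$$
C\operatorname{Im}f(x-i0)=x^{r-1}\operatorname{Im}e^{\omega(1/x)}=\pi x^{r-1}\xi(x),
$$
and these boundary values are attained continuously. Also $w(\{0\})=\exp(-\int_0^1\xi\,dx/x)=0$. Thus $Cw=x^r\rho_W$, which means $\Phi_W=Cf$ and $C=m_r(W)$. Consequently
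$$
\xi_W(x)=\xi(x)=-xW'(x)\qquad(x>0),
$$
and $W(e^tx)$ solves (3.1).

Letting $z\uparrow0$ in (2.2) shows that $W(x)+\log x\to\log(m_r/m_{r-1})$ as $x\downarrow0$. Dilate $W$ so that $m_r=m_{r-1}$. Since $\xi\le1$, the function $W(x)+\log x$ is nondecreasing, so $W\ge V$. Since $\xi$ is continuous, $W\ne V$. Finally, (2.3) gives $m_{r+1}/m_r=\int_0^\infty\xi_W\,dx=m_1(W)>m_1(V)=1$.

**The case $q=1$.** Here $\Phi_W(z)=z^2\psi(1/z)-m_1z-m_2$. Together with $\Phi_W=m_3f$, this gives $e^{\omega(u)}=\psi(u)-m_1u-m_2u^2$. By (4.3),
$$
\omega(u)-e^{\omega(u)}+1=3\log u+m_1u+m_2u^2+\log m_3+1. \tag{4.4}
$$
This identity holds for every dilate of $W$, with $u$ rescaled accordingly.

The point $2\pi i$ lies in $\Omega$. Choose the dilation for which its preimage is $u_0=e^{i\theta}$, with $0<\theta<\pi$. At $u_0$, the left side of (4.4) has value $2\pi i$ and derivative $0$. So the real polynomial $3+m_1u+2m_2u^2$ has roots $e^{\pm i\theta}$, and
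$$
m_2=\tfrac32,\qquad m_1=6s,\qquad s:=-\cos\theta\in(0,1).
$$
The imaginary and real parts of (4.4) at $u_0$ now read
$$
\arcsin s+s\sqrt{1-s^2}=\frac\pi6,\qquad \log m_3=\frac12+3s^2 .
$$
Thus $s=s_*$. Dilating by $m_2/m_3$ restores the normalization and gives
$$
m_1(W)=9s_*e^{-1/2-3s_*^2},\qquad m_2(W)=\tfrac{27}{8}e^{-1-6s_*^2}<\tfrac{27}{8e}<\tfrac54 .
$$
Also $m_2(W)>m_2(V)=1/2$. Since $s_*<0.27$, Fubini's theorem and (2.3) give
$$
1+\int_0^\infty\frac{W-V}{x^2}dx=\int_0^\infty\frac{1-\xi_W}{x^2}dx=\frac{m_1}{m_2}=\frac83s_*e^{1/2+3s_*^2}<1.48 .
$$
This proves (4.1). ∎

### 4.2 Convergence to the wave for one power step

In this subsection $q=1$, so $r=3$ and $\gamma=9/8$. For a profile $N\ge V$ put
$$
E_N(x)=N(x)+\log x\ge0,\qquad J(N)=\int_0^\infty\frac{N-V}{x^2}\,dx=\int_0^\infty\frac{E_N}{x^2}\,dx-1 .
$$
If $\int_0^1E_Nx^{-2}dx<\infty$, then $E_N(0+)=0$. Indeed, $N$ is nonincreasing, so $E_N(x)\ge2\delta$ forces $E_N\ge\delta$ on $[e^{-\delta}x,x]$.

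The inequality $3\le x^{-2}+2x$ shows that, if $V\le N\le M$ and $J(M)<\infty$, then
$$
m_1(M)-m_1(N)\le\tfrac13\big[J(M)-J(N)+m_2(M)-m_2(N)\big]. \tag{4.5}
$$

The wave satisfies $m_2J=m_1-m_2$. The next lemma gives one-sided versions of this identity.

**Lemma 4.1.** *Let $N\ge V$ be a profile with $E_N(0+)=0$, and let $\varepsilon>0$.*

*(a) If $\varepsilon<m_2$ and $x\rho_N(dx)\ge\xi_N^\varepsilon\,dx$ on $(0,\infty)$, then $(m_2-\varepsilon)J(N)\le m_1-m_2$.*

*(b) If $x\rho_N(dx)\le\xi_N^{-\varepsilon}dx$ on $(0,\infty)$, then $(m_2+\varepsilon)J(N)\ge m_1-m_2$.*

*Proof.* As $y$ goes from $0$ to $\infty$, the function $-\Phi_N(-y)$ decreases from $m_2$ to $0$. Its derivative at $0+$ is $-m_1$.

(a) Put $D=m_2-\varepsilon$ and $\xi=\xi_N^\varepsilon$. By hypothesis, $\xi$ is integrable on $(0,\infty)$. The function $\Phi_N+\varepsilon$ has exactly one negative zero $-\zeta$. Comparing phases, and then limits at $-\infty$, we obtain
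$$
\Phi_N(z)+\varepsilon=\varepsilon\Big(1+\frac\zeta z\Big)\exp\int_0^\infty\frac{\xi(x)}{z-x}\,dx .
$$
Let $L(y)=\log y+\int_0^\infty\xi(x)(x+y)^{-1}dx$. Then $-\Phi_N(-y)-\varepsilon=\varepsilon(\zeta-y)e^{-L(y)}$, so
$$
L(0+)=\log\frac{\varepsilon\zeta}{D},\qquad L'(0+)=\frac{m_1}{D}-\frac1\zeta .
$$
Compare $L$ with
$$
L_N(y)=\log y+\int\frac{x\rho_N(dx)}{x+y}=\int_0^\infty\frac{y\,E_N(x)}{(x+y)^2}\,dx .
$$
We have $L_N(0+)=0$, and $L_N(y)/y\to1+J(N)$ as $y\downarrow0$ by monotone convergence.

By hypothesis, $L_N-L$ is nonnegative and nonincreasing. The first property gives $L(0+)\le0$, that is, $1/\zeta\ge\varepsilon/D$. The second gives $L_N(y)\le L(y)-L(0+)$. Hence $1+J(N)\le L'(0+)\le(m_1-\varepsilon)/D$, which is the claim.

(b) Put $D=m_2+\varepsilon$ and $\xi=\xi_N^{-\varepsilon}$. This phase equals $1$ on the negative axis. From (2.1) and the limit at $-\infty$,
$$
\log\frac{\varepsilon-\Phi_N(-y)}{\varepsilon}=\int_0^\infty\frac{1-\xi(x)}{x+y}\,dx .
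$$
With $a=D/\varepsilon$, the value and derivative at $y=0+$ give
$$
\int_0^\infty\frac{1-\xi}{x}\,dx=\log a,\qquad\int_0^\infty\frac{1-\xi}{x^2}\,dx=\frac{m_1}{D}.
$$
By hypothesis, $x\rho_N(dx)=(\xi-h)\,dx$ with $0\le h\le1$. Thus $E_N(x)=\int_0^x(1-\xi+h)\,dy/y$, and Fubini's theorem gives
$$
1+J(N)=\frac{m_1}{D}+\int_0^\infty\frac{h}{x^2}\,dx .
$$
Since $E_N(x)-\log x\to0$ at infinity, we also have $\int_0^\infty(h-\mathbf 1_{x>a})\,dx/x=0$. Therefore
$$
\int_0^\infty\frac h{x^2}\,dx-\frac1a=\int_0^\infty(h-\mathbf 1_{x>a})\Big(\frac1x-\frac1a\Big)\frac{dx}x\ge0,
$$
because the integrand is nonnegative. So $1+J(N)\ge(m_1+\varepsilon)/D$, which is the claim. ∎

**Theorem 4.2.** *Let $q=1$ and $V\le N_0\le W$; for example, $N_0=V$. Let $N_t$ solve (3.1), and put $\widetilde N_t(x)=N_t(e^{-t}x)$. As $t\to\infty$, we have $\widetilde N_t\to W$ a.e., and $m_k(\widetilde N_t)\to m_k(W)$ for $k=1,2,3,4$. In particular,*
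$$
e^tm_1(N_t)\to c_1,\qquad e^t\,\frac{m_4(N_t)}{m_3(N_t)}\to c_1 .
$$

*Proof.* We have $\widetilde N_t\ge V$, because $N_t\ge(N_0-t)_+$. For any constant $\mu_0$, the shifts
$$
N_t(x)\mapsto N^s_t(x):=N_{t+s}(e^{-s}x)
$$
preserve solutions, and they preserve $\mu$-subsolutions for $\mu(t)=\mu_0e^{-2t}$.

We first record how to obtain the hypotheses of Lemma 4.1. Suppose that $U_t(e^tx)$ is a $\mu_0e^{-2t}$-subsolution and that $U_t$ is nondecreasing in $t$. Apply (3.4) on $[t,t+h]$, use $U_{t+h}\ge U_t$, divide by $h$, and let $h\downarrow0$. The quotient $(U_t(x)-U_t(e^hx))/h$ tends to $x\rho_{U_t}$ in distributions. By Lemma 2.1(b),
$$
x\rho_{U_t}(dx)\ge\Xi[U_t;\mu_0]\,dx. \tag{4.6}
$$
Likewise, if $U(e^tx)$ is a $\mu_0e^{-2t}$-supersolution with $U$ independent of $t$, then the reverse inequality holds.

**Step 1: a uniform bound.** Define
$$
U_t=\max\Big(W,\ \sup_{0\le s\le t}\widetilde N_s\Big),\qquad \beta(t)=m_2(U_t)-\tfrac12 .
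$$
Consider the path equal to $W(e^tx)$ for $t\le0$ and to $\max(W(e^tx),N_t(x))$ for $t\ge0$. Its two pieces match because $N_0\le W$. By Lemma 3.2 it is a $\frac12e^{-2t}$-subsolution, and so is the supremum of its shifts with $s\le0$. For $t\ge0$ that supremum is $U_t(e^tx)$. Hence (4.6) holds with $\mu_0=1/2$, and $\beta$ is continuous.

Next we check that $E_{U_t}(0+)=0$. The function
$$
F_t(x)=N_t(x)+t+\log x=E_{N_0}(x)+\int_0^t(1-\xi_{N_s}(x))\,ds
$$
is nonnegative and nondecreasing in $t$. By (2.3) and (4.1), $\int_0^1F_tx^{-2}dx<\infty$. The argument preceding (4.5) gives $F_t(0+)=0$. It remains to note that $E_{\widetilde N_s}(x)=F_s(e^{-s}x)\le F_t(e^{-s}x)$ for $s\le t$.

By (4.1), $0<\beta(0)<3/4$. Suppose that $\beta(t)\le1$, and put $\varepsilon=9\beta/8$. Then $m_2(U_t)-\varepsilon=1/2-\beta/8\ge3/8$. Lemma 4.1(a) shows that $J(U_t)$ is finite. Together with (4.5) for the pair $V\le U_t$, it gives
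$$
\tfrac38J(U_t)\le m_1(U_t)-m_2(U_t)\le\tfrac12+\tfrac13\big(J(U_t)+\beta\big)-\beta .
$$
Thus $J(U_t)/24+2\beta/3\le1/2$, and so $\beta(t)\le3/4$. By continuity, $\beta$ never exceeds $3/4$. Therefore $U=\sup_tU_t$ satisfies
$$
m_2(U)\le\tfrac54,\qquad J(U)\le12 .
$$
By (4.5) also $m_1(U)<\infty$, so $U$ is a profile.

**Step 2: the upper and lower limits coincide.** Define
$$
N^+=\max\Big(W,\limsup_{s\to\infty}\widetilde N_s\Big),\qquad N^-=\min\Big(W,\liminf_{s\to\infty}\widetilde N_s\Big).
$$
Then $V\le N^-\le W\le N^+\le U$. Define $N^{+,S}$ and $N^{-,S}$ in the same way, using the supremum and infimum over $s\ge S$.

On $0\le t\le1$, consider the solutions $N^s_t$ with $s\ge S$, together with $W(e^tx)$. Their second moments lie between $e^{-2t}m_2(N^{-,S})$ and $e^{-2t}m_2(N^{+,S})$. Apply Lemma 3.2(b) to this family, and then let $S\to\infty$ using Lemma 3.2(a). We find that $N^+(e^tx)$ is an $m_2(N^-)e^{-2t}$-subsolution, and that $N^-(e^tx)$ is an $m_2(N^+)e^{-2t}$-supersolution.

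Write
$$
\Delta_1=m_1(N^+)-m_1(N^-),\qquad\Delta_2=m_2(N^+)-m_2(N^-),\qquad\Delta_J=J(N^+)-J(N^-).
$$
These numbers are nonnegative, and $\Delta_2\le3/4$. Suppose that $\Delta_2>0$, and put $\varepsilon=9\Delta_2/8$. Then
$$
D:=m_2(N^+)-\varepsilon=m_2(N^-)-\tfrac18\Delta_2\ge\tfrac38,\qquad m_2(N^-)+\varepsilon=D+\tfrac54\Delta_2 .
$$
By (4.6) and its reverse, Lemma 4.1(a) applies to $N^+$ and Lemma 4.1(b) applies to $N^-$. Subtract the two inequalities and use $J(N^-)\le J(W)<1/2$. This gives
$$
\tfrac38\Delta_J\le D\Delta_J\le\Delta_1-\Delta_2+\tfrac54\Delta_2\,J(N^-)\le\Delta_1-\tfrac38\Delta_2 .
$$
Combining this with (4.5),
$$
\tfrac38(\Delta_J+\Delta_2)\le\Delta_1\le\tfrac13(\Delta_J+\Delta_2),
$$
a contradiction. Hence $\Delta_2=0$, so $N^+=N^-=W$ a.e. Domination by $U$ gives the convergence of $m_1$ and $m_2$.

**Step 3: the third and fourth moments.** Fix $h>0$ and apply (3.2), with $y=1$, to $N^s_t$ on $[0,h]$. As $s\to\infty$, the left side and the term containing $\Phi$ converge to their values for the wave. Hence
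$$
\int_0^h\log m_3(N_t^s)\,dt\to\int_0^h\log\big(e^{-3t}m_3(W)\big)\,dt .
$$
The integrand is nonincreasing in $t$, so
$$
\liminf_{s\to\infty} m_3(\widetilde N_s)\ge e^{-3h}m_3(W),\qquad \limsup_{s\to\infty} e^{-3h}m_3(\widetilde N_{s+h})\le m_3(W).
$$
Letting $h\downarrow0$ proves the convergence of $m_3$.

Finally, (2.3) gives
$$
m_1(N_0^s)-m_1(N_h^s)=\int_0^h\frac{m_4(N^s_t)}{m_3(N^s_t)}\,dt .
$$
The left side and the denominator converge to their values for the wave, and the numerator is nonincreasing in $t$. The same argument therefore gives $m_4(\widetilde N_s)\to m_4(W)$. ∎

### 4.3 Singular value tubes, tubal rank and approximation error

We can now answer the question of the introduction. The first case of the next theorem includes every tensor whose Fourier slices have singular values $e^{-j/(2n)}$, provided that $\min(n_1,n_2)/n\to\infty$ and $b+\log n_3=o(n)$.

**Theorem 4.3.** *Assume (H), and suppose that either $q=1$ and $V\le N_0\le W_1$, or $q\ge1$ and $N_0=W_q$. For every $\eta>0$ there are $t_0,\tau_0>0$ with the following property. For fixed $T>t_0$ and $0<\tau<\tau_0$, with probability tending to one as $n\to\infty$:*

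*(a) For all $i$ and all $t_0n\le j\le Tn$,*
$$
\left|\frac{\widetilde\sigma_j^{(i)}}{\widehat\sigma_j^{(i)}}-\sqrt{c_q}\right|\le\eta,\qquad
\left|\frac{\|\widetilde{\mathbf s}_j-\mathbf s_j\|_2}{\|\mathbf s_j\|_2}-\big(\sqrt{c_q}-1\big)\right|\le\eta .
$$

*(b) If such a $j$ is a multiple of $b$, then the residual $R_j^{(i)}$ after removing $j$ vectors satisfies*
$$
\left|\frac{\|R_j^{(i)}\|_F^2}{\sum_{l>j}(\widehat\sigma_l^{(i)})^2}-c_q\right|\le\eta .
$$

*(c) With threshold $\tau$, the output of r-TuRank satisfies*
$$
\left|\frac{\nu-\nu_\tau}{n}-\log c_q\right|\le\eta,\qquad
\left|\frac{\|\mathcal A-\widetilde{\mathcal A}_\nu\|_F}{\|\mathcal A-\mathcal A^\tau\|_F}-1\right|\le\eta .
$$

*Proof.* Below, $o(1)$ refers to letting first $n\to\infty$, and then $t=j/n\to\infty$ or $\tau\to0$. It is uniform over the slices, and the first limit is uniform on compact sets of $t$.

In both cases $N_0(x)+\log x\to0$ as $x\downarrow0$. For monotone functions, convergence in $L^1$ implies convergence at continuity points. Hence
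$$
(\widehat\sigma_j^{(i)})^2=e^{-t}(1+o(1)),\qquad
\frac1n\sum_{l>j}(\widehat\sigma_l^{(i)})^2=\int_0^\infty(N_0^{n,i}-t)_+\,dx=e^{-t}(1+o(1)).
$$
Theorems 3.2, 4.1 and 4.2 give
$$
(\widetilde\sigma_j^{(i)})^2=c_qe^{-t}(1+o(1)),\qquad \frac1n\|R_j^{(i)}\|_F^2=c_qe^{-t}(1+o(1)).
$$
These relations prove (b) and the first inequality in (a). The second follows from Parseval's identity and the triangle inequality.

For (c), the function $m_{r+1}(N_t)/m_r(N_t)$ is continuous and positive. So for small $\tau$ the stopping test is not triggered on any prescribed initial time interval. By the asymptotics of the estimates, every slice stops at $t=\log(c_q/\tau^2)+o(1)$. Truncating the last block changes $t$ by at most $b/n$, and the final residual norm lies between those before and after that block.

The exact truncation occurs at $t=\log(1/\tau^2)+o(1)$. This gives the rank statement. Substituting the two stopping times into the error formulas above shows that both squared errors equal $n\tau^2(1+o(1))$. ∎

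**Remark 4.1.** Take $q=1$ and a real slice with geometric spectrum. To produce a rank-$j$ approximation, Algorithm 2.1 and the randomized SVD with $j$ columns both use $4j$ products with the slice or its transpose. By Theorem 4.3(b) and Proposition 2.1, their squared errors are asymptotically $1.1716\ldots$ and $1.2092\ldots$ times the optimum. Deflation uses more passes over the data, but it is strictly more accurate on this spectrum.

**Remark 4.2.** Part (c) shows that a comparison of errors at a common threshold cannot detect the bias. The algorithm loses a factor $c_q$ at each rank, and its inflated estimates make it continue just long enough to compensate. The loss appears in the tubal rank instead.

A neighbouring ratio of $0.98$ corresponds to $n\approx25$. The block sizes used in [13] are not small on that scale, so we claim only qualitative agreement with those experiments.

## 5 Conclusion

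When the Fourier-domain singular values decay slowly, r-TuRank follows a deterministic equation. For a geometric spectrum and one power step, the residual converges to a travelling wave. The single constant (1.1) then determines the bias of the singular value tubes, the excess tubal rank and the Frobenius error.

Waves exist for all $q\ge1$, but our proof of convergence uses the value $\gamma=9/8$ and does not cover $q\ge2$. That case remains open, as does the regime in which the block size is comparable to the decay length.
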